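# The exact cost of publishing a highly private contingency table at every sample size

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the high-privacy regime of Jung and Kwak (2024), a table of $n$ records receives Gaussian noise of variance $n\sigma^2$ and satisfies $\mu_0/\sqrt n$-Gaussian differential privacy (GDP). Repeating this release independently as the sample grows makes the privacy loss diverge. We ask how much accuracy must be given up to publish a table at every $n$ while the entire sequence remains $\mu_0/\sqrt i$-GDP for the $i$th record. For independent, identically distributed records and a fixed number of cells, we find the least factor, over all mechanisms, by which the limiting covariance must be inflated, one factor serving all cell probabilities. It equals a constant $C_*\approx1.246$ when $\sigma$ is below a threshold near $0.59$, and is given by an explicit formula above the threshold. A simple mechanism achieves $81/64$ and, after rescaling, preserves the limiting null distributions of the tests of Jung and Kwak. The lower bound comes from a finite-sample inequality for Fisher information, which also yields the best efficacy of an asymptotically normal test for paired proportions at a given null point. When all records share one privacy level $\mu$, the least factor for mean squared error over all sample sizes is at most $4$ and tends to $4$ as $\mu\to0$.

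**KEYWORDS**
contingency table, continual observation, efficiency bound, Gaussian differential privacy

## 1 | INTRODUCTION

Surveys and registries accumulate records over time, and their contingency tables are published again as the sample grows. Differential privacy (DP) limits what one table reveals about a respondent, but a respondent appears in every table issued after their arrival. The relevant guarantee is therefore the one for the whole sequence.

Jung and Kwak (2024) developed goodness-of-fit (GOF), independence and paired-proportion tests for a table perturbed by Gaussian noise of standard deviation $\sigma\sqrt n$, a scaling also used by Wang et al. (2015). Their table is $\mu_0/\sqrt n$-GDP with $\mu_0=\sqrt2/\sigma$, so privacy improves with $n$ while the tests still detect alternatives at distance $n^{-1/2}$. This guarantee concerns one sample size. If the tables for all $n\le N$ are published with independent noise, the privacy parameter of record $i$ becomes $\mu_0(\sum_{n=i}^N1/n)^{1/2}$, which diverges.

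In this paper, we determine how far their results can be made to hold at all sample sizes at once. We require that record $i$ keep forever the guarantee $\mu_0/\sqrt i$ that it receives from the first table containing it. For independent, identically distributed records and a fixed number of cells, we construct such tables whose limiting covariance is a constant multiple of the single-release covariance. We then identify the smallest factor that any mechanism can achieve for all cell probabilities. It never exceeds $C_*\approx1.246$ and equals $C_*$ for small and moderate $\sigma$. The lower bound allows nonlinear mechanisms, non-Gaussian noise and biased tables. We also treat a common privacy level $\mu$ for all records, where the corresponding factor tends to $4$ as $\mu\to0$.

Privacy under continual observation was introduced by Dwork et al. (2010) and Chan et al. (2011). Much of that literature aims to track the exact counts, which costs a mean squared error of order $\log^2N$ over $N$ releases at fixed approximate-DP parameters (Fichtenberger et al., 2023; Harrison & Leeman, 2026; Henzinger et al., 2023). Inference about a population does not need the exact counts, and releases at geometrically spaced times avoid an unbounded loss (Cummings et al., 2018). The closest work to ours is on continual mean estimation. George et al. (2024) obtain rates under user-level privacy. Kalinin et al. (2026) find, for one record per user, a factorization of the running-average matrix whose error has optimal order among factorizations. To our knowledge, an attained efficiency bound that accounts for both sampling error and privacy noise, and covers all continual mechanisms, has not been given.

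Several of our tools are borrowed. Our construction is a matrix mechanism (Li et al., 2015). Its square-root spectral factorization, and the role of the $L^1$ norm of the transfer function, come from private filtering (Le Ny & Pappas, 2014). We use them on a logarithmic time scale and optimize the filter itself. The lower bound correlates a statistic with individual scores, as in Cai et al. (2023), and one of its steps is a Fourier version of the trace-norm bound in Henzinger et al. (2023). The new step reduces an arbitrary continual mechanism to a scalar extremal problem in a Hardy space, which we solve exactly.

Section 1.1 fixes the privacy model. Section 2 presents the mechanism and the lower bounds, Section 3 evaluates the constants, and Section 4 discusses the scope of the results. All proofs are in Appendix A.

### 1.1 | GDP for a growing sample

For distributions $P$ and $Q$, the trade-off function $T(P,Q)(\alpha)$ is the smallest type II error of a level-$\alpha$ test of $P$ against $Q$. Write $G_\mu=T(N(0,1),N(\mu,1))$. We use the following facts, the second of which is a case of Blackwell's theorem.

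**Theorem 1** (Dong et al., 2022).

(a) $T(N(\mathbf a,s^2\mathbf I),N(\mathbf b,s^2\mathbf I))=G_{\|\mathbf a-\mathbf b\|/s}$, and post-processing cannot decrease a trade-off function.

(b) If $T(P,Q)\ge G_\mu$, then some Markov kernel maps $N(0,1)$ to $P$ and $N(\mu,1)$ to $Q$.

Fix $d\ge2$. The records $\boldsymbol\xi_1,\boldsymbol\xi_2,\ldots$ take values in the standard basis $\{\mathbf e_1,\ldots,\mathbf e_d\}$ of $\mathbb R^d$. A *continual mechanism* produces random outputs $Y_1,Y_2,\ldots$ in standard Borel spaces, such that the law of $Y_{1:n}=(Y_1,\ldots,Y_n)$ depends only on the first $n$ records. It is *$(\mu_i)$-GDP* if, for all $i$ and $N$ and any two streams differing only in record $i$, the two laws of $Y_{1:N}$ have trade-off function at least $G_{\mu_i}$. This is the GDP form of personalized privacy (Jorgensen et al., 2015). A constant schedule $\mu_i=\mu$ gives ordinary $\mu$-GDP.

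In statements about accuracy, the records are independent with common mean $\mathbf p\in\mathcal S_d$, the set of probability vectors with positive entries. Put $\Sigma_0=\operatorname{diag}(\mathbf p)-\mathbf p\mathbf p^\top$. The single-release table is $\mathbf u=\sum_{i\le n}\boldsymbol\xi_i+\mathbf z$, where $\mathbf z\sim N_d(\mathbf 0,n\sigma^2\mathbf I_d)$. It satisfies

$$n^{-1/2}(\mathbf u-n\mathbf p)\Rightarrow N_d(\mathbf 0,\Sigma_0+\sigma^2\mathbf I_d).\tag{1}$$

However the noises of these tables are coupled across $n$, the $i$th table alone gives record $i$ the privacy parameter

$$\mu_i=\mu_0/\sqrt i,\qquad \mu_0=\sqrt2/\sigma.\tag{2}$$

We call (2) the *high-privacy schedule*.

## 2 | CONTINUALLY RELEASED TABLES AND THEIR TESTS

### 2.1 | A reweighted Gaussian mechanism

Let $g\in L^2(\mathbb R)$ be real, vanish on $(-\infty,0)$ and have $\int g^2=1$. The convolution $h=g*g$ is bounded and continuous, and it vanishes on $(-\infty,0]$. We call $g$ a *kernel* if $h\in L^2$ and $\gamma=\int h(t)e^{-t/2}dt>0$. For a kernel, set

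$$A(g)=\gamma^{-2}\int h^2,\qquad B(g)=\gamma^{-2}.$$

Let $\mathbf W$ be a two-sided $d$-dimensional Brownian motion independent of the records. Given a schedule $(\mu_i)$, define

$$c_{ni}=\mu_i\int_{i-1}^i h\Big(\log\frac ns\Big)ds,\qquad c_n=\sum_{i=1}^nc_{ni},\qquad \boldsymbol\zeta_n=\int g(\log n-x)\,d\mathbf W(x).$$

The table published at time $n$ is

$$\mathbf u_n=\frac n{c_n}\Big(\sum_{i=1}^nc_{ni}\boldsymbol\xi_i+\sqrt2\,\boldsymbol\zeta_n\Big),\tag{3}$$

with $\mathbf u_n=\mathbf 0$ if $c_n=0$. A new record enters with a small weight, and its contribution is spread over later tables.

A convenient kernel is $g_0(t)=\sqrt2e^{-t}$ for $t\ge0$. Here $h(t)=2te^{-t}$, $\gamma=8/9$ and $\int h^2=1$, so

$$A(g_0)=B(g_0)=81/64.$$

Its noise can be generated as $\boldsymbol\zeta_n=n^{-1}\sum_{m\le n}\sqrt{2m-1}\,\mathbf z_m$ from independent standard normal vectors $\mathbf z_m$.

**Theorem 2.** For every kernel and schedule, the mechanism (3) is $(\mu_i)$-GDP. Under the schedule (2), the following also hold.

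(a) If $\mathbf p_n\to\mathbf p\in\mathcal S_d$, then under $\mathbf p_n$,
$$n^{-1/2}(\mathbf u_n-n\mathbf p_n)\Rightarrow N_d\big(\mathbf 0,\;A(g)\Sigma_0+B(g)\sigma^2\mathbf I_d\big).$$

(b) Suppose $A(g)=B(g)=C$. Compute the statistics of Jung and Kwak (2024) from $\mathbf u_n$, and divide the GOF and independence statistics by $C$ and the paired-proportion statistic by $\sqrt C$. Their limiting null distributions are then the same as for a single release.

(c) For $g=g_0$, any finite collection of tables $\mathbf u_m$ with $m\ge n$ is $1.52\mu_0/\sqrt n$-GDP for every record.

Thus all the tables can be published if standard errors are multiplied by $9/8$. By part (c), an early record also gains protection against an observer who sees only later tables.

### 2.2 | An information bound for all mechanisms

For $\tau>0$, define

$$L(\tau)=\frac1\pi\int_0^{\pi/2}\frac{d\phi}{\tau+\sqrt{\tau^2+\cos^2\phi}},\qquad M(\tau)=\exp\Big\{\frac4\pi\int_0^{\pi/2}\operatorname{arsinh}\frac{\tau}{\cos\phi}\,d\phi\Big\}.$$

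Since $L$ is positive and decreasing, $r(\tau)=4\tau/L(\tau)$ increases continuously from $0$ to $\infty$. For $v,\kappa>0$, put

$$V(v,\kappa)=vM(\tau),\qquad\text{where } r(\tau)=\kappa/v.\tag{4}$$

We will see that $V(v,\kappa)$ replaces the sum of a sampling variance $v$ and a noise variance $\kappa$. Lemma 2 in Appendix A constructs kernels $g_\tau$ with

$$A(g_\tau)=A_\tau:=\{1-4\tau L(\tau)\}M(\tau),\qquad B(g_\tau)=B_\tau:=L(\tau)^2M(\tau).$$

It also shows that $V(v,\kappa)=\min_\tau(vA_\tau+\kappa B_\tau)>v+\kappa$.

Fix $\mathbf p\in\mathcal S_d$ and a direction $\boldsymbol\delta$ with $\sum_j\delta_j=0$ and $\sum_j|\delta_j|=1$. In the model $\mathbf p_\theta=\mathbf p+\theta\boldsymbol\delta$, one record has Fisher information $1/v=\sum_j\delta_j^2/p_j$ at $\theta=0$. Let $J_n$ be the Fisher information of $Y_{1:n}$ at $\theta=0$. Finally, let

$$\psi(\mu)=e^{\mu^2}-1+\big\{(e^{6\mu^2}-4e^{3\mu^2}+6e^{\mu^2}-3)(e^{3\mu^2}-1)\big\}^{1/2},$$

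so that $\psi(\mu)=\mu^2+O(\mu^3)$ as $\mu\to0$.

**Theorem 3.** For every continual $(\mu_i)$-GDP mechanism with all $\mu_i>0$, and every $N\ge1$,

$$\sum_{n=1}^N\frac1{J_n}\ge V(v,\kappa_N)\log(N+1),\qquad \kappa_N=\frac{4\log(N+1)}{\sum_{i=1}^N\psi(\mu_i)}.\tag{5}$$

In particular, under the schedule (2),

$$\liminf_{n\to\infty}\frac{J_n}n\le\frac1{V(v,2\sigma^2)}.\tag{6}$$

Both statements remain true if $J_n$ and $1/v$ are replaced by their averages over a prior $\nu$ with compact support in $\{\theta:\mathbf p_\theta\in\mathcal S_d\}$.

The schedule enters (5) only through a sum. Hence (6), and the lower bounds in Theorems 4 and 5, hold for every schedule with $\mu_i\to0$ and $\sum_{i\le N}\mu_i^2\le(\mu_0^2+o(1))\log N$. Since (2) attains those bounds, it is an optimal allocation of this total budget among the records.

### 2.3 | The smallest inflation factor

Call $C$ *attainable* if some continual mechanism with schedule (2) yields tables $\mathbf u_n$, computed from $Y_{1:n}$, such that for every $\mathbf p\in\mathcal S_d$,

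$$n^{-1/2}(\mathbf u_n-n\mathbf p)\Rightarrow\mathbf Z_{\mathbf p}\quad\text{and}\quad \mathrm E\,\mathbf Z_{\mathbf p}\mathbf Z_{\mathbf p}^\top\preceq C(\Sigma_0+\sigma^2\mathbf I_d).\tag{7}$$

Here $\preceq$ is the positive semidefinite order. The limit $\mathbf Z_{\mathbf p}$ need not be normal or centred, and the convergence need not be uniform in $\mathbf p$.

By Lemma 2, the equation $A_\tau=B_\tau$ has a unique root $\tau_*$. Write $C_*=A_{\tau_*}\approx1.246$ and $r_*=r(\tau_*)\approx0.701$.

**Theorem 4.** For every $d\ge2$ and $\sigma>0$, the smallest attainable constant is

$$C(\sigma)=\begin{cases}C_*,&2\sigma^2\le r_*,\\[4pt] \dfrac{V(1,2\sigma^2)}{1+2\sigma^2},&2\sigma^2>r_*.\end{cases}$$

It is attained by (3) with a kernel that does not depend on $\mathbf p$ or $d$. Moreover, $1<C(\sigma)\le C_*\le81/64$.

A curator who wants each table to total $n$ can project it onto the corresponding hyperplane, as in the rank-deficient mechanism of Kim et al. (2023). Theorem 4 holds unchanged if $\mathbf I_d$ in (7) is replaced by $\mathbf I_d-d^{-1}\mathbf 1\mathbf 1^\top$. The upper bound survives the projection, and the lower bound uses only a difference of two cells.

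### 2.4 | Power for paired proportions

Consider a $2\times2$ table of paired responses and the hypothesis $\pi_{12}=\pi_{21}$. Fix a null point $\mathbf p\in\mathcal S_4$ with $\pi_{12}=\pi_{21}=q$. Let $\mathbf p_{n,\eta}$ change these two probabilities to $q+\eta/(2\sqrt n)$ and $q-\eta/(2\sqrt n)$. With a single release, the one-sided test of Jung and Kwak (2024) with critical value $z$ has limiting power $\Phi(\eta/\sqrt{2q+2\sigma^2}-z)$.

**Theorem 5.** Let $T_n$ be computed from the outputs $Y_{1:n}$ of a continual mechanism with schedule (2). Suppose that $T_n\Rightarrow N(0,1)$ under $\mathbf p$ and that, for some $V'>0$,

$$\liminf_{n\to\infty}P_{\mathbf p_{n,\eta}}(T_n>z)\ge\Phi\big(\eta/\sqrt{V'}-z\big)\quad\text{for all }\eta>0,\ z\in\mathbb R.$$

Then $V'\ge V(2q,2\sigma^2)$. Equality is attained by (3) with the kernel $g_\tau$ for which $r(\tau)=\sigma^2/q$, together with

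$$T_n=\frac{u_{n,12}-u_{n,21}}{\sqrt{A_\tau\max(u_{n,12}+u_{n,21},0)+2B_\tau n\sigma^2}}.\tag{8}$$

The statistic (8) is asymptotically standard normal at every null point in $\mathcal S_4$, for any $\tau$. A wrong guess of $q$ therefore affects its limiting power but not its limiting size.

### 2.5 | A fixed level of privacy

Now let $\mu_i=\mu$ for all $i$. A single Gaussian release at time $n$ has covariance $n\Sigma_0+2\mu^{-2}\mathbf I_d$, and we compare with this benchmark at every $n$.

**Theorem 6.** Fix $d\ge2$.

(a) For every $\mu>0$, the mechanism (3) with kernel $g_0$ is $\mu$-GDP. For all $n$ and $\mathbf p$, it satisfies $\mathrm E\mathbf u_n=n\mathbf p$ and
$$\operatorname{Cov}(\mathbf u_n)\preceq\tfrac{32}{27}\,n\Sigma_0+4\cdot2\mu^{-2}\mathbf I_d.$$

(b) Let $0<C<4$. For all sufficiently small $\mu$, no continual $\mu$-GDP mechanism yields tables satisfying
$$\mathrm E(\mathbf u_n-n\mathbf p)(\mathbf u_n-n\mathbf p)^\top\preceq C(n\Sigma_0+2\mu^{-2}\mathbf I_d)$$
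for all $\mathbf p\in\mathcal S_d$ and all $n\le\mu^{-2}$.

The horizon in part (b) is the sample size at which $\mu=1/\sqrt n$. The theorem thus also covers a study that has one highly private budget and reports all its interim tables.

## 3 | NUMERICAL VALUES

Let $K$ and $E$ be the complete elliptic integrals of the first and second kinds with modulus $k=(1+\tau^2)^{-1/2}$. Then $L(\tau)=(K-E)/(\pi k)$ and $(\log M)'(\tau)=4kK/\pi$. Table 1 gives rounded evaluations of these formulas. The proofs do not use them.

**TABLE 1** The optimal trade-off between sampling variance and noise variance.

| $\tau$ | $\kappa/v$ | $A_\tau$ | $B_\tau$ | $V(v,\kappa)/(v+\kappa)$ |
|---|---|---|---|---|
| 0.01 | 0.025 | 1.024 | 2.760 | 1.066 |
| 0.05 | 0.186 | 1.105 | 1.635 | 1.188 |
| $\tau_*\approx0.134$ | 0.701 | 1.246 | 1.246 | 1.246 |
| 0.25 | 1.730 | 1.398 | 1.106 | 1.213 |
| 0.50 | 5.210 | 1.620 | 1.028 | 1.124 |

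The cost is largest when the two variances are comparable. Jung and Kwak (2024) use $\sigma=0.5$ in their power study and $\sigma=0.4$ in their data analysis. For both values the optimal factor is $C_*$, and the factor $81/64\approx1.266$ of the elementary kernel is within 2% of it.

For comparison, independent releases up to $N=10{,}000$ give the 1000th record a privacy parameter about 48 times the one guaranteed by (3).

## 4 | DISCUSSION

The large-sample theory of highly private tables extends to all sample sizes at once, at the cost given in Theorem 4. No mechanism improves on a reweighted table with correlated Gaussian noise under criterion (7).

The lower bounds concern performance across sample sizes, and a mechanism can do better at selected times. The schedule (2) also protects an early record less than a single release at a much later time would. Theorem 6 gives the comparison in which all records have the same guarantee.

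Our tests are calibrated at each sample size separately, so an analyst who stops at the first rejection still needs a sequential correction. Theorem 5 compares power curves at all significance levels. We have not determined the best power at one prespecified level, nor whether one mechanism can attain the bound of Theorem 5 for all $q$ at once.

## APPENDIX A: PROOFS AND TECHNICAL DETAILS

### A.0.1 | Proof of Theorem 2

*Privacy.* Define elements of $L^2(\mathbb R)$ by

$$a_i=\mu_i\int_{i-1}^ig(\cdot-\log s)\,ds,\qquad b_n=g(\log n-\cdot).$$

Then $\|a_i\|\le\mu_i$, $\|b_n\|=1$ and $\langle b_n,a_i\rangle=c_{ni}$, which is zero for $i>n$.

Fix a finite set of release times. Let $\Pi$ be the orthogonal projection onto the span of the corresponding $b_n$. The tables at these times are fixed linear functions of

$$\Big(\sum_i\xi_{ij}\Pi a_i+\sqrt2\,Z_j\Big)_{j=1,\ldots,d},$$

where the $Z_j$ are independent standard normal vectors in that span. Changing record $i$ moves the mean of this Gaussian vector by $\sqrt2\|\Pi a_i\|$. By Theorem 1(a), the tables are $\|\Pi a_i\|$-GDP for record $i$, and $\|\Pi a_i\|\le\mu_i$.

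*Part (a).* On $(0,1]$, put

$$\beta(y)=y^{-1/2}h(-\log y),\qquad \beta_n(y)=\sqrt n\,c_{n,\lceil ny\rceil}/\mu_0.$$

We have $\int\beta=\gamma$ and $\int\beta^2=\int h^2$. Let $P_n$ denote averaging over the intervals $((i-1)/n,i/n]$, and let $\epsilon_n(y)=(ny/\lceil ny\rceil)^{1/2}$. The definition of $c_{ni}$ gives $\beta_n=P_n(\epsilon_n\beta)$. Since $0\le\epsilon_n\le1$ and $\epsilon_n\to1$ pointwise,

$$\|\beta_n-\beta\|_2\le\|(\epsilon_n-1)\beta\|_2+\|P_n\beta-\beta\|_2\to0.$$

It follows that

$$\frac{c_n}{\sqrt n}\to\mu_0\gamma,\qquad\sum_ic_{ni}^2\to\mu_0^2\int h^2,\qquad\max_ic_{ni}^2\to0.$$

The last limit holds because $c_{ni}^2/\mu_0^2$ is the integral of $\beta_n^2$ over an interval of length $1/n$, and the functions $\beta_n^2$ are uniformly integrable. For large $n$,

$$n^{-1/2}(\mathbf u_n-n\mathbf p_n)=\frac{\sqrt n}{c_n}\Big\{\sum_ic_{ni}(\boldsymbol\xi_i-\mathbf p_n)+\sqrt2\boldsymbol\zeta_n\Big\}.$$

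The vector $\boldsymbol\zeta_n$ is standard normal and independent of the records. The Lindeberg theorem and $\sigma^2=2/\mu_0^2$ give the claim.

*Part (b).* Each GOF or independence statistic has the form $n\Psi(\mathbf u/n)$, where $\Psi$ is smooth and nonnegative near the true null vector $\mathbf p$ and $\Psi(\mathbf p)=0$. By Taylor's theorem, its limit is a fixed quadratic form in the limit of $n^{-1/2}(\mathbf u-n\mathbf p)$. The limit of the paired statistic $(u_{12}-u_{21})/(u_{12}+u_{21}+2n\sigma^2)^{1/2}$ is a fixed linear form in the same vector. By part (a), that vector is distributed as $\sqrt C$ times the limit in (1).

*Part (c).* For $g=g_0$ and $m\ge n$, the restriction of $b_m$ to $(-\infty,\log n]$ is $(n/m)b_n$. The range of $\Pi$ therefore lies in $\mathbb Rb_n\oplus L^2(\log n,\infty)$.

Let $i\le n$, $s\in(i-1,i]$ and $t=\log(n/s)$. The projection of $g_0(\cdot-\log s)$ onto this space has squared norm $e^{-2t}(4t^2+1)$. Also $\mu_i^2\le\mu_0^2e^t/n$. Hence

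$$\|\Pi a_i\|^2\le\frac{\mu_0^2}n\max_{t\ge0}e^{-t}(1+4t^2)<1.52^2\,\frac{\mu_0^2}n,$$

the maximum being attained at $t=1+\sqrt3/2$. For $i>n$, use $\|\Pi a_i\|\le\mu_i$. □

### A.0.2 | The extremal problem

Write $\hat f(\omega)=\int f(t)e^{-\mathrm i\omega t}dt$, $dm=d\omega/(2\pi)$ and $\rho(\omega)=(\omega^2+1/4)^{-1}$. The probability measure $\rho\,dm$ is the Poisson measure of the right half-plane at the point $1/2$. We use two classical consequences of the Paley–Wiener theorem and inner–outer factorization (Duren, 1970, Chapter 11).

**(H1)** If $f\in L^2(\mathbb R)$ is nonzero and vanishes on $(-\infty,0)$, then
$$\log\Big|\int f(t)e^{-t/2}dt\Big|\le\int\rho\log|\hat f|\,dm.$$

**(H2)** If $w\ge0$, $w\in L^2(m)$ and $\int\rho|\log w|\,dm<\infty$, there is such an $f$ with $|\hat f|=w$ and equality in (H1). It is unique up to a constant factor of modulus one.

Normalize $f$ in (H2) so that $\int f(t)e^{-t/2}dt>0$. If $w$ is even, the complex conjugate of $f$ has the same properties, so $f$ is real.

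Define $f_\tau=\sqrt{4\tau^2+\rho}-2\tau$, the positive solution of

$$f_\tau(f_\tau+4\tau)=\rho.\tag{A1}$$

Substitute $\omega=\frac12\tan\phi$ with $|\phi|<\pi/2$. Then $\rho=4\cos^2\phi$, $\rho\,dm=d\phi/\pi$ and

$$\log f_\tau=\log(2\cos\phi)-\operatorname{arsinh}(\tau/\cos\phi).$$

Using (A1) and $\int_0^{\pi/2}\log(2\cos\phi)\,d\phi=0$, we obtain

$$\int f_\tau\,dm=L(\tau),\qquad\int f_\tau^2\,dm=1-4\tau L(\tau),\qquad\int\rho\log f_\tau\,dm=-\tfrac12\log M(\tau).\tag{A2}$$

**Lemma 1.** Let $h\in L^2(\mathbb R)$ be real, vanish on $(-\infty,0)$ and satisfy $\int h(t)e^{-t/2}dt=1$. For $v,\kappa>0$,

$$v\int h^2+\kappa\Big(\int|\hat h|\,dm\Big)^2\ge V(v,\kappa).$$

Equality requires $|\hat h|$ to be proportional to $f_\tau$, where $r(\tau)=\kappa/v$.

*Proof.* We may assume that $f=|\hat h|$ is integrable. On $L^1(m)\cap L^2(m)$, consider the inner product

$$[f,f']=v\int ff'\,dm+\kappa\int f\,dm\int f'\,dm.$$

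By Plancherel's theorem, the left side of the claim is $[f,f]$. Since $\kappa L(\tau)=4\tau v$, equation (A1) gives

$$[f,f_\tau]=v\int\rho\,\frac f{f_\tau}\,dm,\qquad[f_\tau,f_\tau]=v.$$

The Cauchy–Schwarz inequality, Jensen's inequality, (H1) and (A2) now yield

$$[f,f]\ge v\Big(\int\rho\frac f{f_\tau}dm\Big)^2\ge v\exp\Big(2\int\rho\log\frac f{f_\tau}\,dm\Big)\ge vM(\tau).$$

Equality in the first step requires proportionality. □

**Lemma 2.** For each $\tau>0$, there is a kernel $g_\tau$ with $A(g_\tau)=A_\tau$ and $B(g_\tau)=B_\tau$. Moreover:

(a) $V(v,\kappa)=\min_\tau(vA_\tau+\kappa B_\tau)>v+\kappa$, and the minimum is attained only at $r(\tau)=\kappa/v$.

(b) $A_\tau-B_\tau$ is strictly increasing and has a zero.

*Proof.* Apply (H2) to $w=(f_\tau/L(\tau))^{1/2}$, and call the resulting real function $g_\tau$. By (A2), $\int g_\tau^2=1$. The function $h=g_\tau*g_\tau$ has $|\hat h|=f_\tau/L(\tau)$, so

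$$\int h^2=\frac{1-4\tau L(\tau)}{L(\tau)^2},\qquad\gamma=\Big(\int g_\tau(t)e^{-t/2}dt\Big)^2=\frac1{L(\tau)\sqrt{M(\tau)}}.$$

These give the stated values of $A$ and $B$.

(a) If $r(\tau)=\kappa/v$, substitution gives $vA_\tau+\kappa B_\tau=vM(\tau)$. For $\tau'\ne\tau$, the functions $f_{\tau'}$ and $f_\tau$ are not proportional. Indeed, $f_{\tau'}=cf_\tau$ and (A1) imply $c(cf_\tau+4\tau')=f_\tau+4\tau$, which forces $c=1$ and $\tau'=\tau$. Lemma 1, applied to $g_{\tau'}*g_{\tau'}$ divided by its $\gamma$, therefore gives $vA_{\tau'}+\kappa B_{\tau'}>V(v,\kappa)$.

For any kernel, the Cauchy–Schwarz inequality gives $\gamma\le1$ and $\gamma^2\le\int h^2$. The latter is strict, since a continuous $h$ with $h(0)=0$ is not a nonzero multiple of $e^{-t/2}$ on $(0,\infty)$. Thus $B\ge1$ and $A>1$, so $V(v,\kappa)>v+\kappa$.

(b) For $\tau<\tau'$, write $\Delta A=A_{\tau'}-A_\tau$ and $\Delta B=B_{\tau'}-B_\tau$. By (a),

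$$\Delta A+r(\tau)\Delta B>0>\Delta A+r(\tau')\Delta B.$$

Hence $\Delta B<0<\Delta A$. Next, $A_\tau/B_\tau=\int f_\tau^2dm/(\int f_\tau dm)^2$. As $\tau\to0$, this tends to $0$, because $L(\tau)\to\infty$ and the numerator is at most one. As $\tau\to\infty$, we have $4\tau f_\tau\uparrow\rho$, so the ratio tends to $\int\rho^2dm=2$. A zero exists by continuity. □

### A.0.3 | Proof of Theorem 3

We prove the averaged version. The pointwise version is the case of a point mass $\nu$. Draw $\theta\sim\nu$, then the records $\boldsymbol\xi=(\boldsymbol\xi_1,\ldots,\boldsymbol\xi_N)$ from $\mathbf p_\theta$, and then $Y_{1:N}$. Norms and inner products of random variables refer to this joint law.

The score of record $i$ is $s_i=\sum_j\xi_{ij}\delta_j/p_{\theta,j}$. The $s_i$ are bounded and orthogonal, with $\|s_i\|^2=1/v$. The score of $Y_{1:n}$ is

$$S_n=\mathrm E\Big(\sum_{i\le n}s_i\,\Big|\,\theta,Y_{1:n}\Big),$$

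and $J_n=\|S_n\|^2$.

**Lemma 3.** There are square-integrable random variables $R_1,\ldots,R_N$ with $\|R_i\|^2\le\psi(\mu_i)/4$ and the following property. For each $n\le N$ with $J_n>0$, there is a square-integrable $Q_n$ such that the numbers $w_{ni}=\langle Q_n,R_i\rangle$ satisfy

$$w_{ni}=0\ \ (i>n),\qquad\sum_iw_{ni}=1,\qquad\frac1{J_n}\ge v\sum_iw_{ni}^2+\|Q_n\|^2.\tag{A3}$$

*Proof.* By Theorem 1(b), the finitely many conditional laws of $Y_{1:N}$ given $\boldsymbol\xi$ are mutually absolutely continuous. Let $K(\boldsymbol\xi,y)>0$ be their densities with respect to a common measure. Write $\boldsymbol\xi^{i\to j}$ for the data with record $i$ replaced by $\mathbf e_j$, and set

$$R_i=\sum_j\delta_j\frac{K(\boldsymbol\xi^{i\to j},Y_{1:N})}{K(\boldsymbol\xi,Y_{1:N})}.$$

We first bound $\|R_i\|$. Condition on $(\theta,\boldsymbol\xi)$, suppose $\boldsymbol\xi_i=\mathbf e_l$, and abbreviate $K_j=K(\boldsymbol\xi^{i\to j},\cdot)$. Put $X=K_j/K_k$ and $X'=K_l/K_k$. With $\mathrm E_k$ denoting expectation under $K_k$,

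$$\int\frac{(K_j-K_k)^2}{K_l}=\mathrm E_k\frac{(X-1)^2}{X'}\le\mathrm E_k(X-1)^2+\big\{\mathrm E_k(X-1)^4\;\mathrm E_k(1/X'-1)^2\big\}^{1/2}.$$

By Theorem 1(b) and conditional Jensen's inequality, the mean of a convex function of $X$ or $X'$ is at most the mean of that function of $\exp(\mu_iZ-\mu_i^2/2)$, where $Z\sim N(0,1)$. The moment of order $a$ of the latter variable is $e^{a(a-1)\mu_i^2/2}$. Apply this to $(x-1)^2$, $(x-1)^4$ and $x^{-2}$, and use $\mathrm E_k(1/X')\ge1$. The last display is then at most $\psi(\mu_i)$.

The vector $\boldsymbol\delta$ is a convex combination of the vectors $(\mathbf e_j-\mathbf e_k)/2$, with weights $4\delta_j^+\delta_k^-$. Convexity gives $\mathrm E(R_i^2\mid\theta,\boldsymbol\xi)\le\psi(\mu_i)/4$.

Now set

$$F_n=S_n/J_n,\qquad\bar F_n=\mathrm E(F_n\mid\theta,\boldsymbol\xi),\qquad Q_n=F_n-\bar F_n.$$

We have $\mathrm E(R_i\mid\theta,\boldsymbol\xi)=\sum_j\delta_j=0$, and

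$$\mathrm E(F_nR_i\mid\theta,\boldsymbol\xi)=\sum_j\delta_j\bar F_n(\theta,\boldsymbol\xi^{i\to j})=\mathrm E\big(\bar F_ns_i\mid\theta,(\boldsymbol\xi_{i'})_{i'\ne i}\big).$$

Therefore $w_{ni}=\langle\bar F_n,s_i\rangle=\langle F_n,s_i\rangle$. This vanishes for $i>n$, since record $i$ is independent of $Y_{1:n}$ given $\theta$. Summing over $i\le n$ gives $\langle F_n,S_n\rangle=1$. Finally,

$$1/J_n=\|F_n\|^2=\|\bar F_n\|^2+\|Q_n\|^2,$$

and Bessel's inequality gives $\|\bar F_n\|^2\ge v\sum_iw_{ni}^2$. □

*Proof of Theorem 3.* If $J_n=0$ for some $n\le N$, then (5) is trivial. Otherwise, put $H=\log(N+1)$ and define

$$a(x)=e^{x/2}Q_{\lfloor e^x\rfloor}\quad(0\le x<H),\qquad b(y)=e^{y/2}R_{\lceil e^y\rceil}\quad(y\le\log N).$$

Both functions are zero elsewhere. They take values in a finite-dimensional Hilbert space and belong to $L^1\cap L^2$, with

$$\int\|a\|^2=\sum_n\|Q_n\|^2,\qquad\int\|b\|^2=\sum_i\|R_i\|^2\le H/\kappa_N.$$

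On their supports, $\langle a(x),b(y)\rangle=e^{(x+y)/2}w_{\lfloor e^x\rfloor,\lceil e^y\rceil}$. Define

$$h(t)=\frac1H\int_0^H\langle a(x),b(x-t)\rangle\,dx.$$

If $y>x$, then $\lceil e^y\rceil>\lfloor e^x\rfloor$. Hence $h(t)=0$ for $t<0$, by (A3). The row sums in (A3) give

$$\int h(t)e^{-t/2}dt=\frac1H\int_0^H\!\int_{-\infty}^{\log N}e^y\,w_{\lfloor e^x\rfloor,\lceil e^y\rceil}\,dy\,dx=1.$$

Jensen's inequality gives

$$\int h^2\le\frac1H\iint\langle a(x),b(y)\rangle^2\,dx\,dy=\frac1H\sum_{n,i}w_{ni}^2.$$

Since $h$ is a cross-correlation, $|\hat h(\omega)|\le H^{-1}\|\hat a(\omega)\|\,\|\hat b(\omega)\|$. By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\kappa_N\Big(\int|\hat h|\,dm\Big)^2\le\frac1H\sum_n\|Q_n\|^2.$$

Combining the last two displays with (A3) and Lemma 1,

$$\frac1H\sum_{n\le N}\frac1{J_n}\ge v\int h^2+\kappa_N\Big(\int|\hat h|\,dm\Big)^2\ge V(v,\kappa_N).$$

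This is (5). Under (2), $\kappa_N\to4/\mu_0^2=2\sigma^2$. Since $V$ is continuous and $\sum_{n\le N}1/n\sim\log N$, we get $\limsup_n n/J_n\ge V(v,2\sigma^2)$, which is (6). □

### A.0.4 | Proof of Theorem 4

*Upper bound.* By Theorem 2(a), the kernel $g_{\tau_*}$ attains $C_*$ for every $\sigma$. Suppose $2\sigma^2>r_*$, and choose $\tau>\tau_*$ with $r(\tau)=2\sigma^2$. Lemma 2 gives $A_\tau>B_\tau$ and

$$C(\sigma)=\frac{A_\tau+2\sigma^2B_\tau}{1+2\sigma^2}<A_\tau.$$

Consequently,

$$C(\sigma)(\Sigma_0+\sigma^2\mathbf I_d)-(A_\tau\Sigma_0+B_\tau\sigma^2\mathbf I_d)=\{A_\tau-C(\sigma)\}\big(\tfrac12\mathbf I_d-\Sigma_0\big).$$

This matrix is positive semidefinite, since $\mathbf a^\top\Sigma_0\mathbf a\le(\max_ja_j-\min_ja_j)^2/4\le\|\mathbf a\|^2/2$.

*Lower bound.* Let $C$ be attainable and fix $v\in(0,1)$. If $d\ge3$, choose $\mathbf p$ with $p_1=p_2=v/2$. If $d=2$, choose $\mathbf p$ with $4p_1p_2=v$. Put $\mathbf b=\mathbf e_1-\mathbf e_2$ and $\boldsymbol\delta=\mathbf b/2$. In both cases,

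$$\sum_j\delta_j^2/p_j=1/v,\qquad\mathbf b^\top\Sigma_0\mathbf b=v.$$

Let $\nu$ be a continuously differentiable prior density, supported in a small interval about zero, with $I_\nu=\int(\nu')^2/\nu<\infty$. Let $J_n$ and $1/v_\nu$ be the averaged informations. Define

$$\hat\theta_n=\mathbf b^\top(\mathbf u_n/n-\mathbf p),\qquad Z_n=\sqrt n(\hat\theta_n-\theta),\qquad\ell_K(z)=K\tanh(z/K).$$

We follow the proof of the van Trees inequality (Gill & Levit, 1995). Integration by parts in $\theta$ gives

$$\sqrt n\,\mathrm E\ell_K'(Z_n)=\mathrm E\big[\ell_K(Z_n)\{S_n+\nu'(\theta)/\nu(\theta)\}\big].$$

Since $\mathrm E(S_n\mid\theta)=0$, the Cauchy–Schwarz inequality yields

$$n\{\mathrm E\ell_K'(Z_n)\}^2\le(J_n+I_\nu)\,\mathrm E\ell_K(Z_n)^2.\tag{A4}$$

By (7) and dominated convergence, $Z_n\Rightarrow Z$, whose law is the $\nu$-mixture of the laws of $\mathbf b^\top\mathbf Z_{\mathbf p_\theta}$. Divide (A4) by $n$, take the lower limit and use (6). Letting $K\to\infty$ then gives

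$$V(v_\nu,2\sigma^2)\le\mathrm EZ^2\le C\int\{\mathbf b^\top\Sigma_0(\mathbf p_\theta)\mathbf b+2\sigma^2\}\,\nu(\theta)\,d\theta.$$

Shrinking the support of $\nu$ to zero shows that

$$C\ge\frac{V(v,2\sigma^2)}{v+2\sigma^2}.$$

By continuity, this also holds for $v=1$. Taking $v=\min(1,2\sigma^2/r_*)$ gives $C\ge C(\sigma)$.

Finally, $C(\sigma)>1$ by Lemma 2(a). Both $C_*$ and $81/64$ are attainable for every $\sigma$, and $C_*$ is minimal for small $\sigma$. Hence $C(\sigma)\le C_*\le81/64$. □

### A.0.5 | Proof of Theorem 5

Take $\boldsymbol\delta=(\mathbf e_{12}-\mathbf e_{21})/2$, so that $v=2q$, and evaluate all scores at $\theta=0$. The likelihood ratio of the first $n$ records under $\mathbf p_{n,\eta}$ against $\mathbf p$ is

$$\prod_{i\le n}\Big(1+\frac{\eta s_i}{\sqrt n}\Big)=1+\frac\eta{\sqrt n}\sum_{i\le n}s_i+D_n.$$

Products of the $s_i$ over distinct index sets are orthogonal under $\mathbf p$. Thus

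$$\|D_n\|^2=\Big(1+\frac{\eta^2}{nv}\Big)^n-1-\frac{\eta^2}v\le e^{\eta^2/v}-1-\frac{\eta^2}v=:\epsilon(\eta)^2,$$

where $\epsilon(\eta)=O(\eta^2)$ as $\eta\to0$. Let $[z]_K$ denote $z$ clipped to $[-K,K]$. Since $T_n$ is a function of $Y_{1:n}$,

$$\mathrm E_{\mathbf p_{n,\eta}}[T_n]_K-\mathrm E_{\mathbf p}[T_n]_K\le\big\|[T_n]_K\big\|\,\big\{\eta\sqrt{J_n/n}+\epsilon(\eta)\big\}.$$

Under $\mathbf p$, the mean of $[T_n]_K$ tends to zero and its norm has a limit at most one. For any $T$, we have $\mathrm E[T]_K=-K+\int_{-K}^KP(T>z)\,dz$. The power assumption, Fatou's lemma and (6) therefore give

$$\mathrm E\big[Z+\eta/\sqrt{V'}\big]_K\le\eta/\sqrt{V(2q,2\sigma^2)}+\epsilon(\eta),\qquad Z\sim N(0,1).$$

Let $K\to\infty$, divide by $\eta$, and let $\eta\to0$. This proves $V'\ge V(2q,2\sigma^2)$.

For attainment, Theorem 2(a) and Slutsky's theorem show that under $\mathbf p_{n,\eta}$, with $\eta\ge0$, the statistic (8) converges to

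$$N\Big(\eta\big/\sqrt{2qA_\tau+2\sigma^2B_\tau},\,1\Big).$$

When $r(\tau)=\sigma^2/q$, the quantity under the root is $V(2q,2\sigma^2)$. □

### A.0.6 | Proof of Theorem 6

*Part (a).* Privacy follows from Theorem 2. Here $c_n=\mu n\int_0^12y\log(1/y)\,dy=\mu n/2$. The noise in (3) therefore has covariance $8\mu^{-2}\mathbf I_d$, and record $i$ has weight

$$\int_{i-1}^i4\,\frac sn\log\frac ns\,ds.$$

These weights sum to $n$. By Jensen's inequality, the sum of their squares is at most $16n\int_0^1y^2\log^2y\,dy=32n/27$.

*Part (b).* Suppose that such mechanisms exist along a sequence $\mu\to0$. Take $\mathbf p$ uniform and $\boldsymbol\delta=(\mathbf e_1-\mathbf e_2)/2$. Fix a prior $\nu$ as in Appendix A.0.4, not depending on $\mu$, and let $J_n$ be the averaged information.

By assumption, $\hat\theta_n=(u_{n,1}-u_{n,2})/n$ has mean squared error at most $C\{1/n+4/(n\mu)^2\}$ for $n\le\mu^{-2}$. Letting $K\to\infty$ in (A4) gives

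$$J_n\ge\frac{n^2\mu^2}{C(4+n\mu^2)}-I_\nu.$$

Put $n_0=\lceil\mu^{-4/3}\rceil$ and $n_1=\lfloor\mu^{-5/3}\rfloor$. Then, uniformly for $n_0\le n\le n_1$,

$$J_n\ge(1-o(1))\frac{n^2\mu^2}{4C}.\tag{A5}$$

Apply Lemma 3 with $N=n_1+1$. Set $\lambda_i=n_0$ for $i\le n_0$ and $\lambda_i=2i-1$ for $i>n_0$, so that $\sum_{i\le n}\lambda_i=n^2$ for $n\ge n_0$. For $n_0\le n\le n_1$, define the weighted Helmert contrast $\mathbf q_n\in\mathbb R^N$ by

$$q_{ni}=1\ \ (i\le n),\qquad q_{n,n+1}=-\frac{n^2}{2n+1},\qquad q_{ni}=0\ \ (i>n+1).$$

We have $\sum_i\lambda_iq_{ni}=0$, and for $n'>n$ the vector $\mathbf q_{n'}$ equals one on the support of $\mathbf q_n$. The contrasts are thus orthogonal in the inner product with weights $\lambda_i$. Their squared norms are $n^2(n+1)^2/(2n+1)$.

Apply Bessel's inequality in this inner product to the random vector $(R_i/\lambda_i)_i$, and take expectations. This gives

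$$\sum_{n=n_0}^{n_1}\frac{2n+1}{n^2(n+1)^2}\Big\|\sum_iq_{ni}R_i\Big\|^2\le\sum_{i=1}^N\frac{\|R_i\|^2}{\lambda_i}\le(1+o(1))\frac{\mu^2}8\log\frac{n_1}{n_0}.\tag{A6}$$

By (A3), $\langle Q_n,\sum_iq_{ni}R_i\rangle=1$ and $\|Q_n\|^2\le1/J_n$. Hence $\|\sum_iq_{ni}R_i\|^2\ge J_n$. By (A5), the left side of (A6) is at least

$$(1-o(1))\frac{\mu^2}{2C}\log\frac{n_1}{n_0}.$$

It follows that $C\ge4$, a contradiction. □
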